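# MLLE with Two Weights: Sharp Local Bounds and the Number of Weight Vectors Needed for Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

The modified locally linear embedding (MLLE) of Zhang and Wang rests on the existence of many independent, nearly optimal weight vectors in each neighborhood. We sharpen that theorem and determine how many vectors are needed. For any $k$ neighbors, we construct $s$ weight vectors with the least possible total squared error subject to a prescribed lower bound $\mu\le\sqrt{s/k}$ on their smallest singular value. We then consider $N$ well-distributed points on an isometric image of a $d$-dimensional Lipschitz domain, with small neighborhoods of order $k\ge C\log N$ points. Two random weight vectors per point, in place of about $k-d$, retrieve the coordinates with high probability. Call a system of weights stable if its cost is comparable to the error of local affine fitting under every slowly varying reweighting of the neighborhoods. For $d\ge2$, the smallest stable system has $N+\Theta(N/k)$ vectors, so one vector per point is not enough.

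## 1 Introduction

Many methods of nonlinear dimensionality reduction record linear relations among nearby data points and then seek low-dimensional coordinates that obey them. Examples are locally linear embedding (LLE) [8], Hessian LLE [3] and local tangent space alignment (LTSA) [13]. LLE records one relation per point, a weight vector that reconstructs the point from its neighbors.

Zhang and Wang [12] proposed to stabilize LLE with multiple weight vectors. Let $G$ be the matrix of differences between a point's $k$ neighbors and the point, and let $w^*$ be an optimal weight vector. Their Theorem 2.2 gives $s$ weight vectors with
$$\|Gw^{(\ell)}\|\le\|Gw^*\|+\sigma_{k-s+1}(G).\tag{1.1}$$
Their algorithm uses up to $k-d$ vectors per point. They argue that it retrieves isometric coordinates because those coordinates have small cost. The argument does not exclude other embeddings of small cost.

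Goldberg and Ritov [4] later analyzed a single weight vector computed from the local principal components. Wu and Wu [10] showed that the suitably regularized LLE matrix approximates a scalar second-order operator. Null spaces of alignment matrices are studied in [5, 11]. Closest to this paper, Lin and Chen [6] introduced random local relations and observed numerically that two per point work well while one works worse. General spectral sparsification [1] reduces an alignment matrix to $(1+\varepsilon)N$ rank-one terms with distortion $O(\varepsilon^{-2})$, but it is a global computation and does not limit the number of terms per point.

This paper improves both the quality and the number of the weight vectors.

* Theorem 2.1 replaces the right side of (1.1) by $(\|Gw^*\|^2+\frac sk\sigma_{k-s+1}^2(G))^{1/2}$. The vectors have smallest singular value at least $\sqrt{s/k}$, and their total squared error is exactly optimal under this constraint.
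* Under the sampling conditions of Section 3.1, two vectors per point suffice for stability and for recovery (Theorems 4.2 and 4.3).
* Under the same conditions and for $d\ge2$, stability requires $N+\Omega(N/k)$ vectors, and $N+O(N/k)$ suffice (Theorems 5.1 and 4.2). For $d=2$, one vector per point fails even a weaker notion of stability (Theorem 5.2).

The global results require small neighborhoods containing sufficiently many points, and their constants are not explicit.

## 2 The Optimal Combination Weights

Let $G\in\mathbb R^{m\times k}$ have singular values $\sigma_1\ge\dots\ge\sigma_k\ge0$. A *weight vector* is a vector $w$ with $\mathbf 1_k^Tw=1$. Let $w^*$ be a weight vector minimizing $\|Gw\|$, and put $\rho=\|Gw^*\|$.

The construction in [12] applies a Householder matrix to singular vectors of $G$. We keep the Householder step, but use the deflated matrix $\hat G=G(I-w^*\mathbf 1_k^T)$. The Lagrange condition is $G^TGw^*=\rho^2\mathbf 1_k$, so
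$$\hat G^T\hat G=G^TG-\rho^2\mathbf 1_k\mathbf 1_k^T,\qquad \hat Gw^*=0.\tag{2.1}$$
Let $0=\nu_1\le\dots\le\nu_k$ be the eigenvalues of $\hat G^T\hat G$. By (2.1), $\nu_s\le\sigma_{k-s+1}^2$.

**Theorem 2.1** *Let $1\le s\le k$ and $0<\mu\le\sqrt{s/k}$. Among all $k\times s$ matrices $W=[w^{(1)},\dots,w^{(s)}]$ of weight vectors with $\sigma_s(W)\ge\mu$,*
$$\min\|GW\|_F^2=s\rho^2+\mu^2(\nu_1+\dots+\nu_s).\tag{2.2}$$
*The minimum is attained by a matrix that also satisfies*
$$\|Gw^{(\ell)}\|^2\le\rho^2+\mu^2\nu_s\le\|Gw^*\|^2+\frac sk\sigma_{k-s+1}^2\quad(1\le\ell\le s),\qquad \operatorname{cond}(W)\le\frac{\sqrt s}{\mu}\|w^*\|.$$

*Proof.* Let $V=[v_1,\dots,v_s]$ consist of orthonormal eigenvectors for $\nu_1,\dots,\nu_s$, with $v_1=w^*/\|w^*\|$. We have $\mu\|V^T\mathbf 1_k\|\le\sqrt s$ and $v_1^T\mathbf 1_k=1/\|w^*\|$. Hence there is $\beta\ge1$ such that $D=\operatorname{diag}(\beta,1,\dots,1)$ satisfies $\mu\|DV^T\mathbf 1_k\|=\sqrt s$. The first coordinate shows that $\mu\beta\le\sqrt s\|w^*\|$.

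Let $H$ be a Householder matrix, or the identity, taking $\mu DV^T\mathbf 1_k$ to $\mathbf 1_s$. Set
$$W=\mu VDH.$$
Then $W^T\mathbf 1_k=\mathbf 1_s$, and the singular values of $W$ are $\mu\beta,\mu,\dots,\mu$. Since $\nu_1=0$, (2.1) gives
$$W^TG^TGW=\rho^2\mathbf 1_s\mathbf 1_s^T+\mu^2H\operatorname{diag}(\nu_1,\dots,\nu_s)H.$$
The diagonal gives the individual bounds, and the trace is the right side of (2.2).

Any competitor satisfies $WW^T\succeq\mu^2\Pi$, where $\Pi$ is the orthogonal projection onto its $s$-dimensional range. Thus $\|GW\|_F^2\ge s\rho^2+\mu^2\operatorname{Tr}(\hat G^T\hat G\Pi)$. By Ky Fan's principle this trace is at least $\nu_1+\dots+\nu_s$. ∎

The range of $\mu$ cannot be enlarged in general. Suppose that the null space of $G$ has dimension $s$ and contains $\mathbf 1_k$. The right side of (2.2) is then zero. Any rank-$s$ weight matrix with zero error has $\mathbf 1_k$ in its range, which forces $\sigma_s(W)\le\sqrt{s/k}$.

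In [12], the error bound and the condition bound concern different matrices, the second being built from regularized weights. Here both hold for the same matrix.

## 3 MLLE with two weight vectors

Let $J_i$ index the $k_i$ neighbors of $x_i$, with $i\notin J_i$. Put $I_i=J_i\cup\{i\}$ and $G_i=[\dots,x_j-x_i,\dots]_{j\in J_i}$. Let $P_i$ be the orthogonal projection onto the span of the right singular vectors for the $k_i-d$ smallest singular values of $G_i$. Define
$$w_i=\frac{P_i\mathbf 1}{\|P_i\mathbf 1\|^2},\qquad P_i'=P_i-\frac{w_iw_i^T}{\|w_i\|^2}.$$
The vector $w_i$ is the weight vector of [4]. If it is used as the base vector in MLLE, the $k_i-d$ weights form a regular simplex centered at $w_i$, with edges in the range of $P_i'$. We replace the simplex by two opposite points in a random direction. The use of random directions follows [6], whose scheme has no central vector $w_i$.

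**Algorithm (two-weight MLLE).**

1. For each $i$, compute $w_i$ and $P_i'$. Draw $\xi_i$ uniformly from the unit sphere of $\mathbb R^{k_i}$, independently of the data and of the other draws.
2. Set $z_i=\frac12P_i'\xi_i$ and $w_i^\pm=w_i\pm z_i$. Extend these vectors by zero to $\mathbb R^N$.
3. Form the symmetric matrix $\Phi$ with $u^T\Phi u=\sum_i\sum_\pm(u_i-u^Tw_i^\pm)^2$.
4. Return $T\in\mathbb R^{d\times N}$, whose rows are orthonormal eigenvectors for the $d$ smallest eigenvalues of $\Phi$ on $\mathbf 1^\perp$.

### 3.1 Sampling conditions and stability

Fix a bounded connected open set $\Omega\subset\mathbb R^d$ with Lipschitz boundary, and a number $\Lambda\ge1$. The set may have holes. Let $\tau_1,\dots,\tau_N\in\Omega$ be the generating coordinates, and write $B(y,t)=\{j:|\tau_j-y|\le t\}$. For a neighborhood scale $r$, put $k=Nr^d$. We assume throughout:

* **(A1)** $\Lambda^{-1}Nt^d\le|B(y,t)|\le\Lambda Nt^d$ for all $y\in\bar\Omega$ and $\theta r\le t\le1$.
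* **(A2)** $B(\tau_i,r)\subset I_i\subset B(\tau_i,\Lambda r)$ for all $i$.

The constant $\theta\le1/21$ depends only on $\Omega$ and is chosen in Lemma 4.1. We also assume $r\le r_0$ and $k\ge k_0$. Unless stated otherwise, the positive constants $r_0,k_0,c,C$ depend only on $\Omega$ and $\Lambda$. The symbol $\asymp$ means equality up to such constants. In particular, $k_i\asymp k$.

We identify a function with its vector of values at the $\tau_j$. Let $\mathcal A\subset\mathbb R^N$ be the space of affine functions. For an index set $S$, put
$$\|u\|_S^2=\sum_{j\in S}u_j^2,\qquad \operatorname{res}(u;S)=\min_{a\in\mathcal A}\|u-a\|_S.$$

A *system* is a matrix $A$ with $N$ columns in which each row $\ell$ is attached to a point $i(\ell)$ and supported in $I_{i(\ell)}$. A weight vector $w$ at $x_i$ contributes the row $u\mapsto u_i-u^Tw$. A positive function $\psi$ is *admissible* if $\log\psi$ is $(1/r)$-Lipschitz. Define
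$$Q_\psi(u)=\frac1k\sum_i\psi(\tau_i)\operatorname{res}(u;I_i)^2,\qquad E_\psi(u)=\sum_\ell\psi(\tau_{i(\ell)})(Au)_\ell^2.$$
Up to normalization, $Q=Q_1$ is the LTSA cost with exact local coordinates. It uses every affine relation in every neighborhood.

A system is **$\kappa$-stable** if, after multiplication of $A$ by one scalar,
$$Q_\psi(u)\le E_\psi(u)\le\kappa Q_\psi(u)\quad\text{for all $u$ and all admissible }\psi.\tag{3.1}$$
Such a system detects every departure from an affine function near the place where it occurs. It is **weakly $\kappa$-stable** if (3.1) is required only for $\psi=1$.

## 4 An analysis for isometric manifolds

### 4.1 Local affine fits

Let $Y$ be a maximal $r/10$-separated subset of $\bar\Omega$. Assign each index to a nearest point of $Y$. The resulting cells $D_y$ satisfy $B(y,r/21)\subset D_y\subset B(y,r/10)$, so $|D_y|\asymp k$ and $|Y|\asymp N/k$. Put
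$$B_y=B(y,r/2),\qquad S_y=B(y,(\Lambda+1)r),\qquad S_y'=B(y,(2\Lambda+1)r).$$
Then $B_y\subset I_i\subset S_y$ for $i\in D_y$, and $I_i\subset S_y'$ for $i\in S_y$.

Given $u$, let $a_y$ be its least squares affine fit on $B_y$. Define
$$\omega_y=\operatorname{res}(u;B_y),\qquad\Gamma(u)=k\sum_y\big(a_y(y)^2+|\nabla a_y|^2\big).$$
Choose a smooth partition of unity $\{\zeta_y\}$ on $\bar\Omega$, with $\zeta_y$ supported within distance $r/5$ of $y$ and $|\nabla^j\zeta_y|\le Cr^{-j}$ for $j\le2$. Set $\tilde u=\sum_y\zeta_ya_y$. The map $u\mapsto\tilde u$ is linear and reproduces affine functions. The next lemma adapts standard quasi-interpolation estimates to this setting.

**Lemma 4.1** *Let $R\ge1$.*

*(a) For $y\in\bar\Omega$, a polynomial $p$ of degree at most two, and an index set $F$ with $|F|\le ck$,*
$$k\sup_{|\tau-y|\le Rr}\big(p^2+r^2|\nabla p|^2\big)\le C_R\|p\|^2_{B(y,r/10)\setminus F}.$$

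*(b) For admissible $\psi$, with constants depending also on $R$,*
$$Q_\psi(u)\asymp\sum_y\psi(y)\omega_y^2\asymp\sum_y\psi(y)\|u-a_y\|_{B(y,Rr)}^2.$$

*(c) With function norms taken over $\Omega$,*
$$N\|\tilde u\|_{L^2}^2\le C\|u\|^2,\qquad N\|\nabla^2\tilde u\|_{L^2}^2\le Cr^{-4}Q(u),$$
$$\|u\|^2+\Gamma(u)\le CN\|\tilde u\|_{H^1}^2+Cr^{-2}Q(u).$$

*(d) If $u\in\mathcal A$, then $\Gamma(u)\le C\|u\|^2$. If $u\perp\mathcal A$, then $\|u\|^2+\Gamma(u)\le Cr^{-4}Q(u)$.*

*Proof.* We use three standard properties of a bounded connected Lipschitz domain. Its intersection with a small ball centered in $\bar\Omega$ contains a ball of comparable radius. Any $y,y'\in\bar\Omega$ are joined in $\bar\Omega$ by a path of length at most $C|y-y'|$. It satisfies the Poincaré inequality.

(a) Take a ball of radius $2c_\Omega r$ contained in $\Omega$ and within distance $r/10$ of $y$. Let $y'$ maximize $|p|$ on the concentric ball of half that radius. By scaling and equivalence of norms on polynomials, the supremum in (a) is at most $C_Rp(y')^2$. The gradient bound for $R=1$ gives $|p|\ge|p(y')|/2$ within distance $\theta r$ of $y'$, for some $\theta\le c_\Omega$ depending only on $\Omega$. By (A1), at least $\theta^dk/\Lambda-|F|$ samples outside $F$ lie there.

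(b) If $y,y'\in Y$ and $|y-y'|\le2r/5$, then $B(y,r/10)\subset B_y\cap B_{y'}$. Thus (a) gives
$$k\sup_{|\tau-y|\le Rr}\big(|a_y-a_{y'}|^2+r^2|\nabla(a_y-a_{y'})|^2\big)\le C_R(\omega_y^2+\omega_{y'}^2).\tag{4.1}$$
If $D_{y'}$ meets $B(y,Rr)$, join $y$ to $y'$ by a path of length at most $C_Rr$. Mark it at steps of $r/5$, and move each mark to a nearest point of $Y$. Applying (4.1), with a larger $R$, along these chains yields
$$\|u-a_y\|_{B(y,Rr)}^2\le C_R\sum_{|y'-y|\le C_Rr}\omega_{y'}^2.$$
Multiply by $\psi(y)$ and sum. Bounded overlap and admissibility give the second equivalence, whose other direction is immediate. The first follows from $B_y\subset I_i\subset S_y$ for $i\in D_y$.

(c) The first bound follows from (a) and $\|a_y\|_{B_y}\le\|u\|_{B_y}$. The sets $\Omega_y=\{\tau\in\Omega:|\tau-y|\le r/10\}$ cover $\Omega$ with bounded overlap and have volume $\asymp k/N$. By (4.1),
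$$N\sum_y\|\nabla^j(\tilde u-a_y)\|_{L^2(\Omega_y)}^2\le Cr^{-2j}Q(u),\qquad j=0,1,2.$$
The case $j=2$ is the second bound. For the third, combine the cases $j=0,1$ with
$$\|u\|_{D_y}^2+k\big(a_y(y)^2+|\nabla a_y|^2\big)\le2\omega_y^2+CN\|a_y\|_{H^1(\Omega_y)}^2.$$

(d) For affine $u$, use (c) and the equivalence of the $H^1$ and $L^2$ norms on affine functions. For $u\perp\mathcal A$, two applications of the Poincaré inequality give an affine $a$ with $\|\tilde u-a\|_{H^1}\le C\|\nabla^2\tilde u\|_{L^2}$. Applying (c) to $u-a$ gives
$$\|u\|^2+\|a\|^2+\Gamma(u-a)\le Cr^{-4}Q(u).$$
Finally, $\Gamma(u)\le2\Gamma(u-a)+C\|a\|^2$. ∎

In particular, the null space of $Q$ is exactly $\mathcal A$, and it has dimension $d+1$.

### 4.2 Stability

We first take flat data, $x_i=\tau_i$. The central weights $w_i$ will control all but a bounded number of directions near each cell. The vectors $z_i$ need to control only those directions.

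**Theorem 4.2** *Assume the conditions of Section 3.1, and let $x_i=\tau_i$.*

*(a) The system of weights $w_i^\pm$ is $C$-stable with probability at least $1-Ne^{-ck}$.*

*(b) There is a $C$-stable system with one or two weight vectors at each point and at most $N+CN/k$ vectors in total.*

*Proof.* Lemma 4.1(a), with $F=\{i\}$, gives
$$\sigma_d(G_i)^2\ge ckr^2,\qquad\|P_i\mathbf 1\|^2=\min_b\sum_{j\in J_i}\big(1-b^T(\tau_j-\tau_i)\big)^2\ge ck.\tag{4.2}$$
Thus $\|w_i\|^2\le C/k$. The residuals $e_i=u_i-w_i^Tu$ vanish for affine $u$. Also $\|P_i'u\|=\operatorname{res}(u;J_i)$, where $u$ is restricted to $J_i$.

Let $0<\varepsilon<1$ be a constant to be fixed in Step 3. The constants in the norm estimates below do not depend on $\varepsilon$. Only $k_0$ and the exponent in the final probability do.

*Step 1: the remaining directions.* Let $W_y$ have rows $w_i^T$, $i\in S_y$, and columns indexed by $S_y'$. Then $\|W_y\|_F\le C$. Let $\mathcal U_y$ be spanned by its left singular vectors with singular value greater than $\varepsilon$. Its dimension is at most $p=\lceil C/\varepsilon^2\rceil$.

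Each $v\in\mathcal U_y$ equals $W_yx$ for some $\|x\|\le\|v\|/\varepsilon$. Hence $|v_j|\le C\|v\|/(\varepsilon\sqrt k)$. If $F\subset B_y$ and $|F|\le p$, Lemma 4.1(a) bounds the affine fit of $v$ on $B_y\setminus F$ by $C\|v\|/\sqrt k$ on all of $B_y$. The indices in $F$ therefore add at most $Cp\|v\|^2/(\varepsilon^2k)$ to its squared error. For large $k_0$,
$$\operatorname{res}(v;B_y)^2\le\operatorname{res}(v;B_y\setminus F)^2+\varepsilon^2\|v\|^2\qquad(v\in\mathcal U_y).\tag{4.3}$$

*Step 2: the second weights.* Let $Z_y$ have rows $z_i^T$, $i\in D_y$. We need $Z_y$ to annihilate affine functions and to satisfy
$$\|Z_y\|\le C,\qquad\operatorname{res}(v;B_y)\le C\big(\|Z_yv\|+\varepsilon\|v\|\big)\quad(v\in\mathcal U_y).\tag{4.4}$$

For (b), choose $F\subset D_y$ with $|F|=p$. The residual vectors of the affine fits on $B_y\setminus F$ of members of $\mathcal U_y$ form a space of dimension at most $p$. Assign an orthonormal basis of this space to distinct $i\in F$ as their vectors $z_i$. These are supported in $J_i$. Put $z_i=0$ at the other points of the cell, where only $w_i$ is used. Then $\|Z_y\|\le1$ and $\|Z_yv\|=\operatorname{res}(v;B_y\setminus F)$ on $\mathcal U_y$, so (4.3) implies (4.4). At most $p|Y|$ points have two weights.

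For (a), we use a concentration bound. Let $X$ have rows $(M_i\xi_i)^T$, $i\in D_y$, for fixed matrices with $\|M_i\|\le1$. For a unit vector $v$, the terms of $\|Xv\|^2$ are independent and have subexponential norm at most $C/k$ [9, Theorem 3.4.6]. Apply Bernstein's inequality [9, Theorem 2.8.1] on a $1/4$-net of the unit sphere of a fixed subspace $\mathcal U\subset\mathbb R^{S_y}$. This gives
$$\Pr\Big\{\sup_{v\in\mathcal U,\ \|v\|=1}\big|\|Xv\|^2-\mathbb E\|Xv\|^2\big|>t\Big\}\le2\cdot9^{\dim\mathcal U}e^{-ck\min(t,t^2)}.\tag{4.5}$$
Since $|S_y|\le Ck$ and $\mathbb E\|Xv\|^2\le C$, taking the whole space and a large constant $t$ gives
$$\Pr\{\|X\|>C\}\le2e^{-k}.\tag{4.6}$$
This bounds $\|Z_y\|$. Next, (4.3) with $F=\{i\}$ shows that, for $v\in\mathcal U_y$,
$$\mathbb E\|Z_yv\|^2=\sum_{i\in D_y}\frac{\operatorname{res}(v;J_i)^2}{4k_i}\ge c\big(\operatorname{res}(v;B_y)^2-\varepsilon^2\|v\|^2\big).$$
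Use (4.5) with $\mathcal U=\mathcal U_y$ and $t=\varepsilon^2$. A union bound gives (4.4) in every cell with the stated probability.

*Step 3: summation.* Given $u$, put $v=u-a_y$. On $S_y$ we have $v=e+W_yv$. The projection $v^\circ$ of $W_yv$ onto $\mathcal U_y$ satisfies
$$\|v-v^\circ\|_{S_y}\le\|e\|_{S_y}+\varepsilon\|v\|_{S_y'},\qquad\|v^\circ\|\le C\|v\|_{S_y'}.$$
Apply (4.4) to $v^\circ$ and use $Z_yv=Z_yu$. We obtain
$$\omega_y^2\le C\big(\|Z_yu\|^2+\|e\|_{S_y}^2\big)+C\varepsilon^2\|u-a_y\|_{S_y'}^2.$$
A pair $w_i^\pm$ has cost $2e_i^2+2(z_i^Tu)^2$, and the single vector $w_i$ has cost $e_i^2$. Multiplying by $\psi(y)$, summing, and using Lemma 4.1(b) therefore gives
$$Q_\psi(u)\le CE_\psi(u)+C\varepsilon^2Q_\psi(u).$$
Fix $\varepsilon$ with $C\varepsilon^2\le1/2$. Then $Q_\psi\le CE_\psi$. The reverse bound follows from $\|e\|_{D_y}+\|Z_yu\|\le C\|u-a_y\|_{S_y}$ and Lemma 4.1(b). ∎

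### 4.3 Recovery of the coordinates

For curved or noisy data, we measure the departure from isometry by a number $\delta$:

* **(A3)** $\big|\|x_j-x_l\|^2-|\tau_j-\tau_l|^2\big|\le\delta r^3$ for all $i$ and all $j,l\in I_i$.

Let $U\in\mathbb R^{d\times N}$ have orthonormal rows spanning $\mathcal A\cap\mathbf 1^\perp$. It is the centered and orthogonalized form of $[\tau_1,\dots,\tau_N]$.

**Theorem 4.3** *Assume the conditions of Section 3.1 and (A3), with $\delta\le c$. The vectors $w_i^+,w_i^-$ are almost surely linearly independent and satisfy $\|G_iw_i^\pm\|\le\sigma_{d+1}(G_i)$. With probability at least $1-Ne^{-ck}$, the eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of $\Phi$ and the output $T$ satisfy*
$$\lambda_{d+1}\le C\delta^2r^4,\qquad\lambda_{d+2}\ge cr^4,\qquad\min_{O^TO=I}\|T-OU\|\le C\delta.$$

*Proof.* A superscript $0$ denotes an object computed from the flat data $\tau_i$, with the same neighborhoods and the same $\xi_i$. Polarization in (A3) gives
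$$\|G_i^TG_i-(G_i^0)^TG_i^0\|\le Ck\delta r^3.$$
The flat Gram matrix has rank $d$, and its nonzero eigenvalues are at least $ckr^2$. The Davis–Kahan theorem gives $\|P_i-P_i^0\|\le C\delta r$. By (4.2), $w_i$ is well defined and
$$\|w_i-w_i^0\|\le C\delta r/\sqrt k,\qquad\|P_i'-(P_i')^0\|\le C\delta r.\tag{4.7}$$
The vectors $w_i^\pm$ lie in the range of $P_i$ and have squared norm at most $C/k+1/4\le1$. Also $z_i\perp w_i$, and $z_i\ne0$ almost surely. This proves the first assertion.

Let $A$ be the system of the algorithm, so that $\Phi=A^TA$. Consider the block of $A-A^0$ attached to $D_y$. By (4.7), its part coming from $w_i-w_i^0$ has Frobenius norm at most $C\delta r$. By (4.6), its part coming from $z_i-z_i^0$ has operator norm at most $C\delta r$, except with probability $2e^{-k}$. Work on the event where these bounds hold for every $y$ and the conclusion $\|A^0u\|^2\asymp Q(u)$ of Step 3 holds.

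Each block annihilates constants. Subtracting the constant $a_y(y)$ and using Lemma 4.1(b), we find
$$\|(A-A^0)u\|^2\le C\delta^2r^2\sum_y\|u-a_y(y)\|_{S_y}^2\le C\delta^2r^2\big(Q(u)+r^2\Gamma(u)\big).$$
By Lemma 4.1(d), this is at most $C\delta^2r^4\|u\|^2$ on $\mathcal A$ and at most $C\delta^2Q(u)$ on $\mathcal A^\perp$. For small $\delta$ it follows that
$$\|Aa\|\le C\delta r^2\|a\|\quad(a\in\mathcal A),\qquad\|Av\|\ge cr^2\|v\|\quad(v\perp\mathcal A).$$
The minimax principle gives both eigenvalue bounds.

Write a unit vector $t$ in the row space of $T$ as $a+v$, with $a\in\mathcal A$ and $v\perp\mathcal A$. Then $a\perp\mathbf 1$ and
$$cr^2\|v\|\le\|At\|+\|Aa\|\le C\delta r^2.$$
Hence $T=LU+\Delta$ with $\Delta U^T=0$ and $\|\Delta\|\le C\delta$. Since $LL^T=I-\Delta\Delta^T$, the orthogonal polar factor of $L$ is within $\|\Delta\|^2$ of $L$. ∎

**Corollary 4.4** *Let $f$ be an injective $C^2$ map with orthonormal Jacobian on a neighborhood of $\bar\Omega$. Draw the $\tau_i$ independently from a density on $\Omega$ bounded above and below by positive constants. Use $K$ nearest neighbors, where $C\log N\le K\le cN$, and put $h=(K/N)^{1/d}$. If $\|x_i-f(\tau_i)\|\le\eta\le ch^2$ for all $i$, then with probability at least $1-1/N$,*
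$$\min_{O^TO=I}\|T-OU\|\le C(h+\eta/h^2).$$
*Here the constants depend on $\Omega$, $f$ and the density bounds.*

*Proof.* Fix $c'>0$. Apply Chernoff's inequality to balls of dyadic radii, with centers in a net for each radius. If $K\ge C(c')\log N$, this gives the counting bounds in (A1) for all $c'h\le t\le1$, with probability at least $1-1/(2N)$ and with $\Lambda$ independent of $c'$.

The map $f$ is bi-Lipschitz on $\bar\Omega$. So every $K$-th neighbor distance is comparable to $h$, and (A2) holds for some $r\asymp h$ after enlarging $\Lambda$. Taking $c'h\le\theta r$ gives (A1).

The image under $f$ of a short segment of length $l$ is a unit-speed curve $\gamma$ with bounded acceleration. Therefore
$$l^2-\|\gamma(l)-\gamma(0)\|^2=\frac12\int_0^l\!\!\int_0^l\|\gamma'(s)-\gamma'(t)\|^2\,ds\,dt\le Cl^4.$$
Noise changes squared distances within a neighborhood by at most $Cr\eta$. Thus (A3) holds with $\delta=C(r+\eta/r^2)$, and Theorem 4.3 applies. ∎

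## 5 Comparison to single weights

The lower bounds in this section apply to arbitrary systems. Their rows may be scaled individually and chosen with full knowledge of the $\tau_i$. By Lemma 4.1(d), every weakly stable system has null space $\mathcal A$ and rank $N-d-1$.

### 5.1 The number of weight vectors

We show that stability forces many linear dependencies among the rows. These are analogous to self-stresses in rigidity theory. They arise because second differences in two directions commute.

**Theorem 5.1** *Assume the conditions of Section 3.1, and let $d\ge2$. A $\kappa$-stable system with $M$ rows satisfies*
$$M\ge N-d-1+\Big\lfloor\frac{c}{r\sqrt\kappa}\Big\rfloor^d.$$
*In particular, one weight vector per point forces $\kappa\ge cr^{-2}$.*

*Proof.* Normalize $A$ as in (3.1), and fix a closed cube inside $\Omega$. For a node $n\in r\mathbb Z^d\cap\Omega$, let $\bar u(n)$ be the value at $n$ of the least squares quadratic fit of $u$ on $B(n,r)$. This operation reproduces quadratics. By Lemma 4.1(a), $\bar u(n)^2\le Ck^{-1}\|u\|^2_{B(n,r)}$.

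Let $\Delta_1,\Delta_2$ be the undivided central second differences of step $r$ in the first two coordinate directions. For $n$ in the cube, put $\psi_n(\tau)=e^{-|\tau-n|/r}$. The functional $\Delta_\alpha\bar u(n)$ vanishes on $\mathcal A$. Subtract $a_y$ for the point $y\in Y$ nearest to $n$, and apply Lemma 4.1(b):
$$|\Delta_\alpha\bar u(n)|^2\le Ck^{-1}Q_{\psi_n}(u)\le Ck^{-1}E_{\psi_n}(u).$$
By the Riesz representation theorem, there are vectors $t_{\alpha,n}\in\mathbb R^M$ with
$$\Delta_\alpha\bar u(n)=t_{\alpha,n}^TAu\ \text{ for all }u,\qquad\sum_\ell\frac{(t_{\alpha,n})_\ell^2}{\psi_n(\tau_{i(\ell)})}\le\frac Ck.$$

Let $q(\tau)=(\tau^{(1)})^2/(2r^2)$, where $\tau^{(1)}$ is the first coordinate. Then $t_{1,n}^TAq=1$ and $t_{2,n}^TAq=0$. Since $\operatorname{res}(q;I_i)^2\le Ck$,
$$E_{\sqrt{\psi_n}}(q)\le C\kappa\sum_i\sqrt{\psi_n(\tau_i)}\le C\kappa k.$$
The Cauchy–Schwarz inequality and $x^2e^{-x}\le Ce^{-x/2}$ for $x\ge0$ now give
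$$\sum_\ell|(t_{\alpha,n})_\ell|\,|(Aq)_\ell|\,\frac{|\tau_{i(\ell)}-n|}{r}\le C\sqrt\kappa.\tag{5.1}$$

Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ and put $\chi=\partial_2^2\varphi$, which is nonzero. Let $L$ be a large integer. The fixed cube contains at least $\lfloor c/(Lr)\rfloor^d$ disjoint cubes $b+(0,Lr)^d$ with $b\in r\mathbb Z^d$. Set $\varphi_b(\tau)=\varphi((\tau-b)/(Lr))$, and define $\chi_b$ likewise. Define vectors in $\mathbb R^M$ by
$$f_b=L^{2-d}\sum_n\big(\Delta_2\varphi_b(n)\,t_{1,n}-\Delta_1\varphi_b(n)\,t_{2,n}\big),\qquad(g_b)_\ell=\chi_b(\tau_{i(\ell)})(Aq)_\ell.$$
Summation by parts and $\Delta_1\Delta_2=\Delta_2\Delta_1$ show that $f_b^TA=0$.

It remains to prove that the $f_b$ are linearly independent. The $\chi_b$ have disjoint supports, so $\sum_b|\chi_b(\tau)-\chi_b(n)|\le C|\tau-n|/(Lr)$. In each term of $f_b^Tg_{b'}$, replace $\chi_{b'}(\tau_{i(\ell)})$ by $\chi_{b'}(n)$. The coefficients $L^2\Delta_\alpha\varphi_b(n)$ are bounded, and for large $L$ they are supported on at most $L^d$ nodes inside cube $b$. By (5.1),
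$$f_b^Tg_{b'}=m_L\,1_{\{b=b'\}}+\epsilon_{bb'},\qquad\sum_{b'}|\epsilon_{bb'}|\le C\sqrt\kappa/L,$$
where $m_L=L^{2-d}\sum_n\Delta_2\varphi_b(n)\chi_b(n)$ does not depend on $b$ and tends to $\int\chi^2>0$.

For $L=\lceil C\sqrt\kappa\rceil$, the matrix $(f_b^Tg_{b'})$ is strictly diagonally dominant. Hence $\dim\ker A^T$ is at least the number of cubes. Adding the rank of $A$ proves the theorem. ∎

Since $r^{-d}=N/k$, Theorems 4.2(b) and 5.1 match. For $d\ge2$, each sufficiently large fixed $\kappa$, and sufficiently small $r$, the least number of weight vectors in a $\kappa$-stable system is $N+\Theta(N/k)$.

### 5.2 Weak stability on surfaces

For surfaces, the failure of single weights does not depend on the reweighting in (3.1).

**Theorem 5.2** *Assume the conditions of Section 3.1, and let $d=2$. For every $\kappa$ there is $r_\kappa>0$, depending only on $\kappa,\Omega,\Lambda$, such that no system with at most $N$ rows is weakly $\kappa$-stable when $r<r_\kappa$.*

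The proof is a compactness argument in the spirit of H-convergence [7]. The row count forces the limiting operator to be scalar. An argument of Cordes [2] then shows that a scalar operator cannot control the whole Hessian.

*Proof.* Suppose that there is a sequence of such systems with $r\to0$. We suppress the sequence index and let constants depend on $\kappa$. Scale $A$ so that $\|Au\|^2\asymp Q(u)/(Nr^4)$. Then $\|\nabla^2\tilde u\|_{L^2}\le C\|Au\|$ and $\|A\|^2\le C/(Nr^4)$. The block $A_y$ of rows attached to $D_y$ is supported in $S_y$ and annihilates $\mathcal A$, so
$$\|A_yu\|^2\le C\operatorname{res}(u;S_y)^2/(Nr^4).\tag{5.2}$$

*Step 1: the limiting operator.* Fix a free ultrafilter and take limits along it. Let $\mathcal H$ be the Hilbert ultraproduct of the spaces $\mathbb R^M$. Its elements $[g]$ are bounded sequences modulo sequences whose norm tends to zero. A function $\chi\in C(\bar\Omega)$ acts self-adjointly on $\mathcal H$ by multiplying entry $\ell$ by $\chi(\tau_{i(\ell)})$.

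Let $X_1,X_2,X_3$ be an orthonormal basis of the space $\mathrm{Sym}$ of symmetric $2\times2$ matrices, with inner product $X:X'=\operatorname{Tr}(XX')$. Put $h_\alpha=[A(\tau^TX_\alpha\tau/2)]$. For $\varphi\in C^\infty(\mathbb R^2)$, Taylor expansion in (5.2) gives
$$\limsup\|A\varphi\|\le C\|\nabla^2\varphi\|_{L^2},\quad\|\chi h_\alpha\|\le C\|\chi\|_{L^2},\quad[A\varphi]=\sum_\alpha(X_\alpha:\nabla^2\varphi)h_\alpha.\tag{5.3}$$
The first bound holds for the ordinary upper limit. Also $\tilde\varphi\to\varphi$ uniformly, by Lemma 4.1(a).

Call a sequence $u$ *null* if $\|Au\|$ is bounded and $\|u\|^2/N\to0$. Then $\tilde u$ is bounded in $H^2$ and tends to zero in $L^2$, hence in $H^1$. Lemma 4.1(c) gives $\Gamma(u)/N\to0$.

For smooth $\chi$, apply (5.2) separately to $(\chi-\chi(y))(u-a_y)$ and $(\chi-\chi(y))a_y$. Near $y$, the Hessian of the latter is at most $C_\chi(|a_y(y)|+|\nabla a_y|)$. Summing over $y$ gives, for null $u$,
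$$\|A(\chi u)-\chi Au\|^2\le C_\chi\big(r^2\|Au\|^2+\Gamma(u)/N\big)\to0.$$
So $\chi u$ is null, and the closure $\mathcal K$ of $\{[Au]:u\text{ null}\}$ is invariant under multiplication by $\chi$. The orthogonal projection $\Pi$ onto $\mathcal K^\perp$ therefore commutes with all continuous multipliers.

By (5.3), the formula $\mathcal J(\sum\chi_\alpha X_\alpha)=\sum\chi_\alpha\Pi h_\alpha$ extends to a bounded map $\mathcal J:L^2(\Omega;\mathrm{Sym})\to\mathcal K^\perp$. Since $\mathcal J^*\mathcal J$ commutes with continuous multipliers, it is multiplication by a bounded measurable field $\mathcal S(\tau)$ of positive semidefinite operators on $\mathrm{Sym}$.

For smooth $\varphi$ we have $\|\mathcal J\nabla^2\varphi\|=\inf_{u\text{ null}}\lim\|A(\varphi+u)\|$. Since $\tilde\varphi+\tilde u\to\varphi$ in $L^2$, weak lower semicontinuity yields
$$\|\mathcal J\nabla^2\varphi\|\ge c\|\nabla^2\varphi\|_{L^2}.\tag{5.4}$$
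By density this holds on $H^2(\Omega)$. In particular, $\mathcal R=\mathcal J\nabla^2H^2(\Omega)$ is closed.

*Step 2: $\mathcal R$ has codimension at most three in $\mathcal K^\perp$.* The range of each $A$ has codimension at most three. The same is therefore true of the subspace of $\mathcal H$ formed by all $[Au]$ with $\|Au\|$ bounded. It suffices to show that $\Pi[Au]\in\mathcal R$.

We may take $u\perp\mathcal A$. By Lemma 4.1(c,d), $\tilde u$ is bounded in $H^2$, so it converges in $H^1$ to some $\varphi\in H^2$. Choose smooth $\varphi_j\to\varphi$ in $H^2$. Form a diagonal sequence $v$ from the $\varphi_j$, letting $j$ tend to infinity slowly. By the first bound in (5.3), we can arrange that $[Av]=\lim_j[A\varphi_j]$ and $\tilde v\to\varphi$ in $L^2$.

Now $\tilde u-\tilde v$ is bounded in $H^2$ and tends to zero in $L^2$, hence in $H^1$. Lemma 4.1(c) shows that $u-v$ is null. Thus $\Pi[Au]=\Pi[Av]=\mathcal J\nabla^2\varphi$.

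*Step 3: $\mathcal S$ has rank one.* Let $\tau_0\in\Omega$ be a Lebesgue point of $\mathcal S$, with value $\mathcal S_0$. Concentrating test functions at $\tau_0$ in (5.4) and taking Fourier transforms gives
$$(\mathcal S_0\,\xi\xi^T):\xi\xi^T\ge c|\xi|^4\qquad(\xi\in\mathbb R^2).\tag{5.5}$$
Suppose that the range of $\mathcal S_0$ contains independent matrices $b_1,b_2$. For a nonzero $\varphi\in C_c^\infty(\mathbb R^2)$, put
$$\sigma=(b_2:\nabla^2\varphi)\,b_1-(b_1:\nabla^2\varphi)\,b_2.$$
This field is nonzero. Integration by parts shows that it is orthogonal to every Hessian. Set $\sigma_t(\tau)=t^{-1}\sigma((\tau-\tau_0)/t)$ and $g_t=\mathcal S_0^+\sigma_t$, where $\mathcal S_0^+$ is the Moore–Penrose inverse.

As $t\to0$, we have $\|\mathcal Sg_t-\sigma_t\|_{L^2}\to0$. Consequently $\|\mathcal Jg_t\|$ has a positive limit, while its projection onto $\mathcal R$ tends to zero by (5.4). Also $g_t$ tends weakly to zero. Thus the projection of $\mathcal Jg_t$ onto the finite-dimensional complement of $\mathcal R$ in $\mathcal K^\perp$ tends to zero as well. This is a contradiction.

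Hence $\mathcal S=b\otimes b$ almost everywhere, for a bounded field of symmetric matrices $b$. By (5.5), we can choose its sign so that it is uniformly positive definite. Inequality (5.4) becomes
$$\|b:\nabla^2\varphi\|_{L^2}\ge c\|\nabla^2\varphi\|_{L^2}\qquad(\varphi\in H^2(\Omega)).\tag{5.6}$$

*Step 4: (5.6) is impossible.* Multiply $b$ by $\operatorname{Tr}b/\|b\|_F^2$, which changes only the constant in (5.6). In dimension two, the new field satisfies
$$\|I-b\|_F^2=1-2\det b/\|b\|_F^2\le1-c.$$
For $g\in L^2(\Omega)$, let $\mathcal Ng$ be the Newtonian potential of its extension by zero. The Laplacian of $\mathcal Ng$ is $g$, and $\|\nabla^2\mathcal Ng\|_{L^2}\le\|g\|_{L^2}$ by Plancherel's theorem. The map
$$g\mapsto b:\nabla^2\mathcal Ng=g-(I-b):\nabla^2\mathcal Ng$$
is therefore invertible by a Neumann series.

Let $\varphi_0=\tau^{(1)}\tau^{(2)}$, and choose $g$ with $b:\nabla^2(\varphi_0-\mathcal Ng)=0$. By (5.6), $\nabla^2\varphi_0=\nabla^2\mathcal Ng$ on $\Omega$. Taking traces gives $g=0$, and hence $\nabla^2\varphi_0=0$, which is false. ∎

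Both lower bounds concern stability. They do not assert that every single-weight method returns a wrong embedding. We do not know whether Theorem 5.2 holds for $d\ge3$.

## References

[1] J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Computing*, 41(6):1704–1721, 2012.

[2] H. O. Cordes. Über die erste Randwertaufgabe bei quasilinearen Differentialgleichungen zweiter Ordnung in mehr als zwei Variablen. *Math. Annalen*, 131:278–312, 1956.

[3] D. Donoho and C. Grimes. Hessian eigenmaps: locally linear embedding techniques for high-dimensional data. *Proc. National Academy of Sciences*, 100:5591–5596, 2003.

[4] Y. Goldberg and Y. Ritov. LLE with low-dimensional neighborhood representation. arXiv:0808.0780, 2008.

[5] S. Gortler, C. Gotsman, L. Liu and D. Thurston. On affine rigidity. arXiv:1011.5553, 2010.

[6] L. Lin and C.-W. Chen. A new locally linear embedding scheme in light of Hessian eigenmap. arXiv:2112.09086, 2021.

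[7] F. Murat and L. Tartar. H-convergence. In *Topics in the Mathematical Modelling of Composite Materials*, Birkhäuser, 1997.

[8] S. Roweis and L. Saul. Nonlinear dimensionality reduction by locally linear embedding. *Science*, 290:2323–2326, 2000.

[9] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[10] H.-T. Wu and N. Wu. When locally linear embedding hits boundary. arXiv:1811.04423, 2018.

[11] H. Zha and Z. Zhang. Spectral properties of the alignment matrices in manifold learning. *SIAM Review*, 51(3):545–566, 2009.

[12] Z. Zhang and J. Wang. MLLE: Modified locally linear embedding using multiple weights. *Advances in Neural Information Processing Systems*, 19, 2006.

[13] Z. Zhang and H. Zha. Principal manifolds and nonlinear dimensionality reduction via tangent space alignment. *SIAM J. Scientific Computing*, 26(1):313–338, 2004.
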